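# Agnostic tomography beyond stabilizer rank one, with few two-copy measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Given copies of an arbitrary $n$-qubit mixed state $\rho$, the stabilizer bootstrapping algorithm of Chen, Gong, Ye and Zhang finds a stabilizer state whose fidelity with $\rho$ is within $\epsilon$ of the best possible. We extend this guarantee to superpositions of $k$ stabilizer states, and we make the number of two-copy measurements independent of $n$.

- **Stabilizer rank $k$.** We find a superposition of at most $k$ stabilizer states whose fidelity is within $\epsilon$ of the best such superposition. For every fixed $k$, this takes $n\cdot\mathrm{poly}(1/\epsilon)$ copies and time $n^3(1/\epsilon)^{O(\log(1/\epsilon))}$. Earlier efficient learners for $k\ge2$ required pure inputs and could return many more than $k$ terms.
- **Stabilizer states.** When the optimum is at least $\tau$, we keep the runtime $\mathrm{poly}(n,1/\epsilon)(1/\tau)^{O(\log(1/\tau))}$ and reduce the number of two-copy measurements from $n(1/\tau)^{O(\log(1/\tau))}$ to $\widetilde O(1/\tau^2)$.
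- **Doped states.** We find a near-optimal circuit with at most $t$ non-Clifford gates in time $n^3 2^{O((t+\log(1/\epsilon))^2)}$.

The first and third results address open questions of Chen et al.

## 1 Introduction

A decomposition of a quantum state into a few stabilizer states is a description with which one can compute. The cost of classical simulation from such a description is governed by its number of terms [BG16, BBC+19]. A state prepared in a laboratory is noisy and will rarely have an exact short decomposition, so one would like to find the best decomposition of a prescribed length. This is an instance of the following task.

**Definition 1.1 (Agnostic tomography).** Let $\mathcal C$ be a class of pure $n$-qubit states and put $F_{\mathcal C}(\rho)=\max_{\psi\in\mathcal C}\langle\psi|\rho|\psi\rangle$. An agnostic tomography algorithm receives copies of an arbitrary mixed state $\rho$. With probability at least $0.9$, it describes a state whose fidelity with $\rho$ is at least $F_{\mathcal C}(\rho)-\epsilon$. It is *proper* if this state belongs to $\mathcal C$.

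The main theorem of Chen, Gong, Ye and Zhang [CGYZ24, Theorem 1.2] gives a proper algorithm for stabilizer states. When the optimum is at least $\tau$, it runs in time $\mathrm{poly}(n,1/\epsilon)(1/\tau)^{O(\log(1/\tau))}$ and makes $n(1/\tau)^{O(\log(1/\tau))}$ two-copy measurements. Taking $\tau=\epsilon$ removes the promise.

Their algorithm repeatedly post-selects on a Pauli operator that stabilizes the optimal state. A superposition of two stabilizer states may have no such operator, and its terms need not be good approximations to $\rho$ individually. This raises the question:

> *Can the best superposition of $k$ stabilizer states be found as efficiently as the best single one?*

For every fixed $k$ and without a promise, we show that it can, up to the constant in the exponent.

### 1.1 Our results

Throughout, $0<\epsilon,\tau\le1/2$. Each algorithm begins with Bell measurements on $\rho\otimes\rho$. All its later measurements are single-copy Clifford measurements.

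#### 1.1.1 States of bounded stabilizer rank

A pure state has *stabilizer rank* at most $k$ if it is a linear combination of at most $k$ stabilizer states. Let $F_k(\rho)$ be the largest fidelity of such a state with $\rho$.

**Theorem 1.2 (Informal, see Theorem 7.1).** There is an algorithm that, given copies of any $\rho$, outputs a state of stabilizer rank at most $k$ with fidelity at least $F_k(\rho)-\epsilon$. It uses $n\cdot\mathrm{poly}(k^k/\epsilon)$ copies, of which only $\mathrm{poly}(k^k/\epsilon)$ enter two-copy measurements. Its runtime is
$$n^3\cdot 2^{O(k^3\log^2(k^k/\epsilon))}.$$

The terms need not be orthogonal, and no assumption is made on their coefficients. For constant $\epsilon$, the runtime remains polynomial for $k\le(\log n)^{1/6}$. The algorithm also estimates $F_k(\rho)$. To our knowledge, a proper algorithm running in $\mathrm{poly}(n)$ time was not known for $k\ge2$, even when $\rho$ itself has stabilizer rank $k$.

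#### 1.1.2 Stabilizer states

For $k=1$ we retain the polynomial dependence on $1/\epsilon$ under a fidelity promise.

**Theorem 1.3 (Informal, see Corollary 6.2).** If $F_1(\rho)\ge\tau$, a stabilizer state of fidelity at least $F_1(\rho)-\epsilon$ can be found in time $\mathrm{poly}(n,1/\epsilon)(1/\tau)^{O(\log(1/\tau))}$. The algorithm makes $O(\log^2(1/\tau)/\tau^2)$ Bell measurements and $n\cdot\mathrm{poly}(1/\tau)+O(\log^2(1/\tau)/\epsilon^2)$ single-copy measurements.

Thus a constant number of two-copy measurements suffices at every constant fidelity. The polynomial-time single-copy learner of [BEG+26] requires fidelity greater than $\sqrt{2/3}$.

#### 1.1.3 Doped states

A state is *$t$-doped* if it is prepared from $|0^n\rangle$ by Clifford gates and at most $t$ other single-qubit gates. Chen et al. give an improper agnostic algorithm for this class and ask for a proper one.

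**Theorem 1.4 (Informal, see Corollary 8.2).** Proper agnostic tomography of $t$-doped states is possible with $n\cdot\mathrm{poly}(2^t/\epsilon)$ copies in time $n^3 2^{O((t+\log(1/\epsilon))^2)}$. The output is a circuit.

### 1.2 Outlook

**Dependence on $\epsilon$.** For $k\ge2$, our runtime is quasipolynomial in $1/\epsilon$ even if $F_k(\rho)$ is close to $1$. We do not know whether this is necessary.

**More non-Clifford gates.** At constant $\epsilon$, Theorem 1.4 is polynomial-time for $t=O(\sqrt{\log n})$. The improper algorithm of [CGYZ24] reaches $t=O(\log n)$.

**Single-copy protocols.** We do not remove the initial Bell measurements altogether.

### 1.3 Roadmap

Section 2 explains the ideas and Section 3 discusses earlier work. Sections 4 and 5 collect preliminaries and properties of Bell sampling. Section 6 proves the covering theorem on which all three results rest, and deduces Theorem 1.3. Sections 7 and 8 prove Theorems 1.2 and 1.4. Appendix A contains a deferred proof.

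## 2 Overview of techniques

### 2.1 Covering bases

We first find $O(1/\tau^2)$ stabilizer bases such that every stabilizer state of fidelity at least $\tau$ has $\mathrm{poly}(1/\tau)$ nonzero amplitudes in one of them.

The bootstrapping search can be carried out classically on a fixed set of Bell samples. If the number of samples is independent of $n$, it recovers only a small subgroup $G$ of the desired stabilizer group. This is enough to filter the input: two copies whose outcomes agree on $G$ almost always agree on the whole group. We then recover the whole group by the single-copy walk of [BEG+26]. Further Bell samples certify in advance which subgroups work, so only a few walks are needed.

### 2.2 Bounded stabilizer rank

We cannot hope to list all terms of a given good decomposition. A term may have negligible overlap with $\rho$ and serve only to cancel parts of other terms. Deleting it, or rounding the terms separately, can destroy this cancellation.

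We instead cluster the terms by the distance between their stabilizer groups and apply one stabilizer code projector to each cluster. The code is generated by outcomes observed in the covering bases. A projector is linear, so it respects cancellation within its cluster, and it does not increase the number of terms. It is also an average of Pauli operators. This keeps different clusters nearly orthogonal and controls the terms that are invisible to $\rho$. The projected terms lie in an explicit list whose size is independent of $n$.

### 2.3 Doped states

It is not clear that projection preserves the number of non-Clifford gates, so here we use a Clifford unitary instead. It fixes the part of the optimal state that $\rho$ can detect and moves the rest to a canonical location.

## 3 Related works

**Agnostic learning of stabilizer states.** Montanaro [Mon17] learned exact stabilizer states by Bell sampling. Grewal, Iyer, Kretschmer and Liang [GIKL24] gave a polynomial-time algorithm above fidelity $\cos^2(\pi/8)$. Stabilizer bootstrapping [CGYZ24] covers all fidelities. It has been adapted to quadratic Goldreich–Levin [BC25], qudits [QXFL26] and Clifford unitaries [DJJ+26].

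Our first step is a version of the argument of [CGYZ24], and Lemma 5.2 is an analogue of their anti-concentration theorem for individual Bell samples. Passing from a good state to an approximate local maximizer follows [BC25, DJJ+26]. Tang and Steckmann [TS26] also reuse Bell samples to verify many candidate groups, in a setting with Pauli noise.

**Stabilizer rank and extent.** Arunachalam and Dutt [AD25, AD26] learn pure states of bounded stabilizer extent $\xi$, and hence of bounded rank; see also [Dut26]. The algorithmic polynomial Freiman–Ruzsa theorem of [ADGG26] makes this possible in time $\mathrm{poly}(n,\xi,1/\epsilon)$. It also gives polynomial-time improper agnostic learning of stabilizer states for pure inputs. These algorithms have better dependence on $\epsilon$ than ours, but the number of terms they return grows with $1/\epsilon$. The coefficient bound we use is due to Kalra and Sinha [KS25].

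**Single-copy measurements.** Bittel, Eisert, Gong, Mele and Schatzki [BEG+26] learn stabilizer states with $O(n)$ adaptive single-copy measurements and handle high-fidelity inputs by a drift argument. The update rule in our Step 3 is theirs. Conditioning it on a certified subgroup is what allows arbitrary fidelity.

## 4 Preliminaries

Logarithms are base two, and arithmetic operations have unit cost. We write $\|v\|_\rho=\langle v|\rho|v\rangle^{1/2}$. This is a seminorm bounded by $\|v\|$. If $\|v\|\le1$ and $v$ lies in the span of an orthonormal set $U$, then
$$\|v\|_\rho^2\le\sum_{b\in U}\langle b|\rho|b\rangle. \tag{1}$$

### 4.1 Stabilizer states and codes

Hermitian Pauli operators $W_y$ are indexed by $y\in\mathbb F_2^{2n}$, with symplectic form $\langle\cdot,\cdot\rangle$. A subspace $G$ is *isotropic* if $G\subseteq G^\perp$ and *Lagrangian* if $G=G^\perp$. We write $G+y$ for the span of $G$ and $y$.

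The joint outcome of measuring an isotropic $G$ is its *syndrome*. Two syndromes differ by a linear functional on $G$. The joint eigenvectors of a Lagrangian $L$ form the *$L$-basis*, and they are the stabilizer states with *group* $L$. The function $d(L,L')=n-\dim(L\cap L')$ is a metric on Lagrangians.

We use the following standard facts [AG04, GMC14].

- **(S1)** Let $\phi$ have group $S$. Its support in the $L$-basis is the affine space of $2^{d(S,L)}$ syndromes agreeing with $\phi$ on $S\cap L$. Each nonzero amplitude has modulus $2^{-d(S,L)/2}$.
- **(S2)** The projector $\Pi$ onto a stabilizer code is the average of the signed Pauli operators stabilizing it. For a stabilizer state $\phi$, the vector $\Pi\phi$ is a multiple, possibly zero, of a stabilizer state.
- **(S3)** A code with $D$ logical qubits contains $2^{O(D^2)}$ stabilizer states. They can be listed in time $n^3 2^{O(D^2)}$.

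Two stabilizer states are *neighbors* if their inner product has modulus $1/\sqrt2$. Their groups then have distance one. If $\phi$ has group $S$ and $y\notin S$, the four states $(\phi+i^jW_y\phi)/\sqrt2$ are neighbors of $\phi$.

**Definition 4.1.** Fix $\rho$ and $\tau$, and put $\ell=\log(1/\tau)$. A Lagrangian is *heavy* if some vector in its basis has fidelity at least $\tau$ with $\rho$. A stabilizer state of fidelity $F\ge\tau$ is a *peak* if all its neighbors have fidelity at most $4F/3$.

**Lemma 4.2 ([CGYZ24, Corollary 6.5] with $\gamma=3/4$).** There are at most $2^{O(\ell^2)}$ peaks.

### 4.2 Subroutines and coefficient bounds

**Lemma 4.3 (Classical shadows [HKP20]).** Given $J$ pure states, $O(\log(J/\delta)/\epsilon^2)$ single-copy Clifford measurements suffice to estimate all their fidelities with $\rho$ to error $\epsilon$, with probability $1-\delta$. If each state is given as a combination of at most $k$ stabilizer states, processing takes time $O(kn^3)$ per state and measurement, using the inner product algorithm of [BG16].

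Each of our algorithms builds a list and then selects from it using Lemma 4.3. Merging $O(\log(1/\delta))$ independent lists therefore raises the success probability to $1-\delta$.

**Lemma 4.4 (After [KS25]).** Every unit vector of stabilizer rank at most $k$ can be written as $\sum_{i\le k}a_i\phi_i$, with stabilizer states $\phi_i$ and $\sum_i|a_i|\le(2k)^k$.

Appendix A proves this form of the bound.

## 5 Properties of Bell sampling

Let $q$ be the distribution obtained by measuring $\rho\otimes\rho$ in the Bell basis $\Psi_z=(W_z\otimes I)2^{-n/2}\sum_x|x,x\rangle$. Each $\Psi_z$ is maximally entangled, so $q(z)\le2^{-n}$.

The eigenvalue of $W_y\otimes W_y$ on $\Psi_z$ is $(-1)^{\langle y,z\rangle+\kappa(y)}$, where $\kappa(a,b)=a\cdot b$. The function $\kappa$ is linear on every isotropic $G$. Hence
$$A(G)=\{z:\langle y,z\rangle=\kappa(y)\text{ for all }y\in G\}$$
is a coset of $G^\perp$. If $G\subseteq H$, then $A(H)\subseteq A(G)$.

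Let $\mu_G$ be the syndrome distribution of $\rho$. All operators $W_y\otimes W_y$ with $y\in G$ take the value $+1$ exactly when the two copies have the same syndrome. Thus
$$c(G):=q(A(G))=\sum_s\mu_G(s)^2.$$
In particular, $c(S)\ge\tau^2$ for heavy $S$. For $y\in G^\perp$, define $R_G(y)=c(G+y)/c(G)$.

**Lemma 5.1.** Let $G$ be isotropic and let $L,L'$ be Lagrangian.

(a) $R_G(y)\ge1/2$ for all $y\in G^\perp$.

(b) If $y,y'\in G^\perp$ anticommute, then $R_G(y)+R_G(y')\le3/2$. In particular, the elements with $R_G(y)>3/4$ commute pairwise.

(c) Every coset of $L$ has $q$-mass at most $c(L)$.

(d) $q(A(L)\cap A(L'))\le2^{-d(L,L')}$.

*Proof.* Let $\Pi_s$ be the syndrome projectors of $G$ and put $t_s(y)=\mathrm{tr}(W_y\Pi_s\rho)$. Measuring $y$ splits the mass $\mu_G(s)$ into $(\mu_G(s)\pm t_s(y))/2$. Therefore
$$c(G+y)=\tfrac12\sum_s\bigl(\mu_G(s)^2+t_s(y)^2\bigr),$$
which gives (a).

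In any state, the squared expectations of two anticommuting Paulis sum to at most one. Applied to the post-measurement states, this gives $t_s(y)^2+t_s(y')^2\le\mu_G(s)^2$, proving (b).

A coset of $L$ specifies a difference $f$ between the two syndromes. Its mass is $\sum_s\mu_L(s)\mu_L(s+f)$, and Cauchy–Schwarz gives (c).

Finally, $A(L)\cap A(L')$ is empty or a coset of $L\cap L'$. Together with $q(z)\le2^{-n}$, this gives (d). ∎

**Lemma 5.2.** Let $S$ be the group of a peak, and let $y\notin S$. For each $b\in\mathbb F_2$,
$$q\{z\in A(S):\langle y,z\rangle=b\}\ge\tau^2/7.$$

*Proof.* Let $\phi$ be the peak and put $\phi'=W_y\phi$, which is orthogonal to $\phi$. Denote their fidelities with $\rho$ by $F$ and $F'$. Set $\zeta=\langle\phi|\rho|\phi'\rangle$ and $w=\max\{|\mathrm{Re}\,\zeta|,|\mathrm{Im}\,\zeta|\}$.

One of the neighbors $(\phi+i^j\phi')/\sqrt2$ has fidelity $(F+F')/2+w$, so this quantity is at most $4F/3$. Positivity of $\rho$ gives $w\le\sqrt{FF'}\le(F+F')/2$. Hence $w\le2F/3$ and $F'\ge w^2/F$.

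The unit vectors $v_\pm=(\phi\otimes\phi\pm\phi'\otimes\phi')/\sqrt2$ are fixed by $W_x\otimes W_x$ for every $x\in S$. They have eigenvalues $\pm1$ under $W_y\otimes W_y$. So the projector of each of the two events contains one of them in its range. Finally,
$$\langle v_\pm|\rho^{\otimes2}|v_\pm\rangle=\frac{F^2+F'^2\pm2\,\mathrm{Re}(\zeta^2)}2\ge\frac{(F-w^2/F)^2}{2}\ge\frac{25}{162}F^2\ge\frac{\tau^2}7.\qquad∎$$

Given a batch of Bell samples, let $\hat c(G)$ be the fraction lying in $A(G)$. Say that $y\in G^\perp$ *passes at $G$* if $\hat c(G+y)\ge0.8\,\hat c(G)$.

**Lemma 5.3.** Fix $2^{O(\ell^2)}$ pairs $(G,y)$ with $G$ isotropic and $y\in G^\perp$. For an independent batch of $O(\ell^2/\tau^2)$ samples, the following hold for all pairs with probability at least $0.999$.

(a) If $c(G)\ge\tau^2$, then $\hat c(G)\ge0.9\tau^2$. If $c(G)<0.8\tau^2$, then $\hat c(G)<0.9\tau^2$.

(b) If $c(G)\ge0.8\tau^2$, then $y$ passes when $R_G(y)\ge0.85$ and fails when $R_G(y)\le3/4$.

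*Proof.* Chernoff's bound and a union bound give $|\hat c(H)-c(H)|\le10^{-3}\max\{c(H),\tau^2\}$ for every subspace $H$ involved. Both claims follow. ∎

## 6 Covering bases and agnostic tomography of stabilizer states

**Theorem 6.1.** Given $\tau$, there is an integer $r=O(\ell)$ with $2^{-r}\le\tau$ and an algorithm with the following guarantee. It outputs $O(1/\tau^2)$ Lagrangians, called *centers*. For each center $L$, it outputs a nonempty set $B_L$ of $\mathrm{poly}(1/\tau)$ vectors from the $L$-basis. With probability at least $0.95$:

1. Every heavy Lagrangian is within distance $r$ of a center.
2. For each center $L$, every $L$-basis vector outside $B_L$ has fidelity less than $2^{-r}\tau$ with $\rho$.

The algorithm uses $O(\ell^2/\tau^2)$ Bell measurements and $n\cdot\mathrm{poly}(1/\tau)$ single-copy Clifford measurements. Its runtime is $n^3 2^{O(\ell^2)}$.

We first explain how the output is used. The *code generated by* a nonempty set of stabilizer states is the common $+1$ eigenspace of all signed Paulis that fix every member. For vectors from a single stabilizer basis, this code is spanned by their affine hull.

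Put $B=\bigcup_LB_L$. The *dictionary* $\mathcal D(D)$ consists of the stabilizer states in all codes that are generated by a subset of $B$ and have at most $D$ logical qubits. Such a code is generated by at most $D+1$ members of $B$, since a member that enlarges a code adds a logical qubit. By (S3), for $D\ge r$ the dictionary has size $2^{O(D^2)}$ and can be listed in time $n^3 2^{O(D^2)}$.

**Corollary 6.2.** If $F_1(\rho)\ge\tau$, the resources of Theorem 6.1 suffice to produce a list of $2^{O(\ell^2)}$ stabilizer states that contains every maximizer of fidelity with probability at least $0.95$. A further $O(\ell^2/\epsilon^2)$ single-copy measurements select a state of fidelity at least $F_1(\rho)-\epsilon$, with overall probability at least $0.9$.

*Proof.* Apply Theorem 6.1 with parameter $\tau/16$ and list $\mathcal D(r)$. Let $\phi$ be a maximizer, with fidelity $F$, and let $L$ be a center within distance $r$ of its group. Let $U$ be its support in the $L$-basis. Let $\Pi$ project onto the span of the affine hull $U_0$ of $U\cap B_L$.

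By (1), $\|(I-\Pi)\phi\|_\rho\le\sqrt F/4$. Thus $\|\Pi\phi\|_\rho^2\ge9F/16$. If $U_0\ne U$, then $\|\Pi\phi\|^2\le1/2$ by (S1), and normalizing $\Pi\phi$ gives a stabilizer state of fidelity at least $9F/8$. This is impossible, so $\phi\in\mathcal D(r)$. The selection uses Lemma 4.3, exactly as in [CGYZ24]. ∎

### 6.1 Construction of the algorithm

Set
$$K=\lceil4/\tau^2\rceil,\qquad h=\lceil2\log K\rceil,\qquad\eta=10^{-4}2^{-h}\tau^2.$$
Draw four independent batches $Z_1,\dots,Z_4$ of $O(\ell^2/\tau^2)$ Bell samples, with sufficiently large constants chosen in that order. These are the only two-copy measurements.

**Step 1: List candidate subgroups.**

Enumerate all tuples $(z_0,\dots,z_m)$ from $Z_1$ with $0\le m\le\log(\tau^{-2})/\log(1/0.85)$ for which $G_0=\mathrm{span}\{z_i+z_0\}$ is isotropic. Using $Z_2$ for the estimates, form
$$T=\{z+z_0:z\in Z_1,\ z+z_0\in G_0^\perp,\ z+z_0\text{ passes at }G_0\}.$$
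If $\mathrm{span}\,T$ is isotropic, record it as a *candidate*. There are $2^{O(\ell^2)}$ candidates.

**Lemma 6.3.** With probability at least $0.99$, the group $S$ of every peak contains a candidate $G$ with $c(G)-c(S)\le\eta$.

*Proof.* Put $N=|Z_1|$ and $\beta=\tau^2/7$. Fix $S$ and define
$$G=\mathrm{span}\{z+z':z,z'\in Z_1\cap A(S)\}\subseteq S.$$
Fix $a\in A(S)$ and $z\notin A(S)$, so that $y=z+a\notin S$. We have $z\in A(G)$ exactly when $\langle y,\cdot\rangle$ is constant on $Z_1\cap A(S)$. By Lemma 5.2, this has probability at most $2(1-\beta)^N$.

Averaging over $z\sim q$ and using Markov's inequality gives
$$\Pr[c(G)-c(S)>\eta]\le2(1-\beta)^N/\eta.$$
Applying the same bound to each sample and the other $N-1$ samples gives
$$\Pr[Z_1\text{ meets }A(G)\setminus A(S)]\le2N(1-\beta)^{N-1}.$$
Also, $Z_1$ misses $A(S)$ with probability at most $(1-\beta)^N$. By Lemma 4.2, for a large enough constant in $N$, none of these events occurs for any peak, with probability at least $0.995$. Assume this, and assume the conclusions of Lemma 5.3 for $Z_2$.

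It remains to show that $G$ is a candidate. Choose $z_0\in Z_1\cap A(S)$ and start from $G_0=\{0\}$. While some $z\in Z_1\cap A(S)$ has $R_{G_0}(z+z_0)<0.85$, add $z+z_0$ to $G_0$. Each addition multiplies $c(G_0)$ by less than $0.85$, whereas $c(G_0)\ge c(S)\ge\tau^2$ throughout. The resulting tuple is therefore enumerated.

For this tuple, $T$ contains $(Z_1\cap A(S))+z_0$, which spans $G$. Every element of $T$ has $R_{G_0}>3/4$, so $T$ is commuting by Lemma 5.1(b). Hence $z+z_0\in T$ implies $z\in z_0+G^\perp=A(G)$, and so $z\in A(S)$. This proves $\mathrm{span}\,T=G$. ∎

**Step 2: Certify the candidates.**

Use $Z_4$ for the estimates, and reject $G$ if $\hat c(G)<0.9\tau^2$. Otherwise, pair the first $2p$ samples of $Z_3$ lying in $A(G)$, where $p$ is a sufficiently large multiple of $\ell^2$. Reject if there are too few. Accept if at least $0.998p$ of the $p$ pair sums pass at $G$.

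Call $G$ *completable* if $c(G)\ge0.8\tau^2$ and some Lagrangian $L\supseteq G$ satisfies $c(L)\ge0.997c(G)$.

**Lemma 6.4.** With probability at least $0.99$, every accepted candidate is completable, and all candidates supplied by Lemma 6.3 are accepted.

*Proof.* Condition on the candidates. For $c(G)\ge0.8\tau^2$, let $y$ denote the sum of two independent samples from $q$ conditioned on $A(G)$. Chernoff's and Hoeffding's bounds show that, with probability at least $0.995$, every such $G$ has enough samples, and the empirical frequencies of $R_G(y)\ge0.85$ and $R_G(y)>3/4$ are accurate to $0.001$. Assume this, and assume Lemma 5.3 for $Z_4$.

For $G\subseteq S$ as in Lemma 6.3, we have $c(G)\ge\tau^2$ and $c(S)/c(G)\ge1-10^{-4}$. Thus $y\in S$ with probability at least $0.9998$. Every $y\in S$ has $R_G(y)\ge c(S)/c(G)\ge0.85$, so $G$ is accepted.

Conversely, acceptance implies $c(G)\ge0.8\tau^2$ and $\Pr[R_G(y)>3/4]\ge0.997$. The set $\{y\in G^\perp:R_G(y)>3/4\}$ is commuting and contains $G$. Extend it to a Lagrangian $L$. Two conditioned samples lie in the same coset of $L$ with probability at least $0.997$, so some coset has conditional mass at least $0.997$. Lemma 5.1(c) gives $c(L)\ge0.997c(G)$. ∎

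**Step 3: Complete a subgroup using single copies.**

Given $G$, start with any Lagrangian $M\supseteq G$ and repeat the following round $7n+30$ times.

1. Measure two copies separately in the $M$-basis. Repeat until their syndromes agree on $G$, and let the linear functional $f$ on $M$ be their difference.
2. If $f\ne0$, exactly three Lagrangians contain $\ker f$. Replace $M$ by a uniformly random one of the two that differ from $M$.

Since $G\subseteq\ker f$, the inclusion $G\subseteq M$ is preserved.

**Lemma 6.5.** If $L$ witnesses that $G$ is completable, the final $M$ equals $L$ with probability at least $0.9$. The expected number of copies is $O(n/\tau^2)$.

*Proof.* A round uses $1/c(G)$ pairs in expectation, which gives the copy bound.

Put $\omega=0.003$ and $d=d(M,L)$. For $G\subseteq H\subseteq M$, the probability that $f$ vanishes on $H$ is $c(H)/c(G)$. In particular, $f$ vanishes on $M\cap L$ with probability at least $1-\omega$. In that case $d$ cannot increase. In every case it increases by at most one.

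Suppose $d>0$, and choose $y\in M\setminus L$. It anticommutes with some $y'\in L$, and $R_G(y')\ge1-\omega$. Lemma 5.1(b) gives
$$\Pr[f=0]\le R_G(y)\le1/2+\omega.$$
So, with probability at least $1/2-2\omega$, the space $H=\ker f$ is a hyperplane of $M$ containing $M\cap L$.

In this case $\dim(L\cap H^\perp)=\dim(L\cap H)+1$. Choose $v\in(L\cap H^\perp)\setminus H$. Then $v\notin M$, and $H+v$ is one of the two available Lagrangians. Its distance from $L$ is $d-1$. Thus $d$ decreases with probability at least $1/4-\omega$.

Let $d'$ be the next distance. For $d>0$ we obtain $\mathbb E[2^{d'}]\le(7/8+3\omega/2)2^d\le0.9\cdot2^d$. For $d=0$ we have $\mathbb E[2^{d'}-1]\le\omega$. Hence $\Phi=2^d-1$ always satisfies
$$\mathbb E[\Phi'\mid M]\le0.9\,\Phi+\omega.$$
At the end, $\Pr[M\ne L]\le\mathbb E\Phi\le0.9^{7n+30}2^n+10\omega<0.1$. ∎

Stop a run if it uses more than ten times the expected-copy bound. It still succeeds with probability at least $0.8$. To *complete* $G$, take the most frequent result of $O(\ell)$ runs. This fails with probability at most $1/(100K)$.

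**Step 4: Choose centers and sample their bases.**

Go through the accepted candidates in order. Complete $G$ and add the result as a center if
$$\dim G-\dim(G\cap L)\ge h\qquad\text{for every existing center }L.$$
Stop if there are $K$ centers.

Finally, put $\theta=2^{-r}\tau$, with $r$ specified below. For each center $L$, measure $\lceil\theta^{-1}\ln(100K/\theta)\rceil$ copies in the $L$-basis, and let $B_L$ be the set of outcomes.

### 6.2 Analysis of the algorithm

*Proof of Theorem 6.1.* With probability at least $0.97$, the conclusions of Lemmas 6.3 and 6.4 hold and every completion succeeds. Assume this.

*The algorithm examines every accepted candidate.* Each center has $c(L)\ge\tau^2/2$. A new center contains its candidate, so it is at distance at least $h$ from all earlier centers. If there were $K$ centers, inclusion–exclusion and Lemma 5.1(d) would give
$$1\ge q\Bigl(\bigcup_LA(L)\Bigr)\ge\frac{K\tau^2}2-\frac{K^22^{-h}}2\ge\frac32.$$
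So the stopping condition is never reached.

*Every peak is covered.* Let $S$ be the group of a peak and let $G\subseteq S$ be given by Lemma 6.3. Whether $G$ was skipped or completed, some center $L$ satisfies $e:=\dim G-\dim(G\cap L)<h$.

The space $L\cap G^\perp$ has dimension $n-e$. Therefore $L'=G+(L\cap G^\perp)$ is a Lagrangian obtained from it by adding $e$ generators. In particular, $d(L,L')\le e$. Lemma 5.1(a) gives
$$c(L')\ge2^{-e}c(L\cap G^\perp)\ge2^{-e}c(L)\ge2^{-h}\tau^2/2.$$
Both $A(L')$ and $A(S)$ lie in $A(G)$, and $q(A(G)\setminus A(S))\le\eta$. By Lemma 5.1(d),
$$2^{-d(L',S)}\ge c(L')-\eta\ge2^{-h}\tau^2/4.$$
Thus $d(L,S)\le2h+\log(4/\tau^2)$.

*Every heavy Lagrangian is covered.* Start at one of its basis vectors of fidelity at least $\tau$. While possible, move to a neighbor whose fidelity is larger by a factor exceeding $4/3$. A peak is reached within $\log_{4/3}(1/\tau)$ moves. Property 1 therefore holds with
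$$r=\bigl\lceil2h+\log(4/\tau^2)+\log_{4/3}(1/\tau)\bigr\rceil.$$

At most $K/\theta$ vectors in the center bases have fidelity at least $\theta$. Each is missed with probability at most $\theta/(100K)$. So property 2 fails with probability at most $0.01$.

The completions use $O(n\ell/\tau^4)$ copies, and the sets $B_L$ use $\mathrm{poly}(1/\tau)$ more. If we maintain a symplectic basis extending a basis of $M$, each measurement and update in Step 3 costs $O(n^2)$. The remaining work consists of $2^{O(\ell^2)}$ linear algebra computations, each of cost $O(n^3)$. ∎

## 7 Agnostic tomography of states of bounded stabilizer rank

**Theorem 7.1.** Let $k\ge1$ and $\lambda=k\log(2k)+\log(1/\epsilon)$. There is an algorithm that, given copies of any $n$-qubit state $\rho$, outputs a unit vector $\hat\psi$ as an explicit combination of at most $k$ stabilizer states, together with a number $\hat F$. With probability at least $0.9$,
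$$\langle\hat\psi|\rho|\hat\psi\rangle\ge F_k(\rho)-\epsilon\qquad\text{and}\qquad|\hat F-F_k(\rho)|\le\epsilon.$$
It uses $2^{O(\lambda)}$ Bell measurements and $n2^{O(\lambda)}$ single-copy Clifford measurements. Its runtime is $n^3 2^{O(k^3\lambda^2)}$.

### 7.1 Construction of the algorithm

Set $\Gamma=(2k)^k$ and $\tau=(\epsilon/(20\Gamma^2))^2$.

**Step 1: Build the dictionary.** Run Theorem 6.1 and list $\mathcal D(D)$ for $D=2k(r+1)$.

**Step 2: Enumerate superpositions.** Fix a grid of $2^{O(\lambda)}$ points that approximates every complex number of modulus at most $\Gamma$ to within $\sqrt\tau/k$. Form all combinations of at most $k$ dictionary states with coefficients in the grid. Normalize the nonzero ones, and add $|0^n\rangle$ to the list.

**Step 3: Select.** Estimate all fidelities to error $\epsilon/4$ by Lemma 4.3, with failure probability $0.05$. Return the state with the largest estimate, and that estimate.

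### 7.2 Analysis of the algorithm

The main point is that the dictionary supports a good decomposition with no additional terms.

**Lemma 7.2 (Rounding without increasing rank).** Suppose the conclusions of Theorem 6.1 hold. Let $\psi=\sum_{i\le k}a_i\phi_i$ be a unit vector, where the $\phi_i$ are stabilizer states and $\sum_i|a_i|\le\Gamma$. There is a combination $\psi'$ of at most $k$ members of $\mathcal D(2k(r+1))$, with coefficients of modulus at most $\Gamma$, such that
$$\|\psi-\psi'\|_\rho\le2\Gamma\sqrt\tau\qquad\text{and}\qquad\|\psi'\|^2\le1+2\Gamma^2\sqrt\tau.$$

*Proof.* Let $S_i$ be the group of $\phi_i$. Call $i$ heavy if $S_i$ is heavy, and light otherwise. Join $i$ and $j$ when $d(S_i,S_j)\le r$, and call the connected components *clusters*.

For each heavy $i$, choose a center $L_i$ within distance $r$ of $S_i$, and choose any $b_i\in B_{L_i}$. Let $U_i$ be the support of $\phi_i$ in the $L_i$-basis, so $|U_i|\le2^r$.

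If a cluster $C$ has no heavy index, put $\Pi_C=0$. Otherwise, let $\Pi_C$ project onto the code generated by
$$E_C=\bigcup_{i\in C\text{ heavy}}\bigl((U_i\cap B_{L_i})\cup\{b_i\}\bigr).$$
Define
$$\psi_C=\sum_{i\in C}a_i\phi_i,\qquad\psi'=\sum_C\Pi_C\psi_C.$$

*The terms lie in the dictionary.* Fix a cluster with a heavy index. Let $H$ be the intersection of all $S_i$ for $i\in C$ and all $L_i$ for heavy $i\in C$. These are at most $2k$ Lagrangians, connected by a tree whose edges have length at most $r$. Intersecting them one at a time along the tree loses at most $r$ dimensions per edge. Hence $\dim H\ge n-2kr$.

Every member of $E_C$ is a joint eigenvector of $H$. By (S1), all members of $U_i$ have the same syndrome on $H$. So $E_C$ has at most $2k$ distinct syndromes on $H$, and these agree on a subspace of codimension at most $2k$ in $H$. With the appropriate signs, that subspace stabilizes the generated code. The code therefore has at most $2k(r+1)$ logical qubits.

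By (S2), each nonzero $\Pi_C\phi_i$ is a dictionary state times a scalar of modulus at most one. Thus $\psi'$ has the required form.

*The change is small in the $\rho$-seminorm.* Suppose $i\in C$ is heavy. Every stabilizer of the code fixes $b_i$, so its label lies in $L_i$. Thus $\Pi_C$ is diagonal in the $L_i$-basis. It fixes every vector in $U_i\cap B_{L_i}$. Consequently $(I-\Pi_C)\phi_i$ is supported on $U_i\setminus B_{L_i}$, and (1) gives
$$\|(I-\Pi_C)\phi_i\|_\rho^2\le2^r\cdot2^{-r}\tau=\tau.$$

Suppose instead that $i\in C$ is light. For any Pauli operator $P$, the state $P\phi_i$ has group $S_i$, so $\|P\phi_i\|_\rho<\sqrt\tau$. The projector $\Pi_C$ is zero or an average of signed Paulis. Hence $\|\Pi_C\phi_i\|_\rho\le\sqrt\tau$, and $\|(I-\Pi_C)\phi_i\|_\rho\le2\sqrt\tau$.

Summing with weights $|a_i|$ proves the first inequality.

*The norm hardly increases.* Let $i\in C$ and $j\in C'$ belong to different clusters. By (S1), all Paulis $P,P'$ satisfy
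$$|\langle P\phi_i|P'\phi_j\rangle|\le2^{-r/2}\le\sqrt\tau.$$
By averaging, the same bound holds for $|\langle\Pi_C\phi_i|\Pi_{C'}\phi_j\rangle|$. So the cross-cluster terms contribute at most $\Gamma^2\sqrt\tau$ in absolute value to each of $\|\psi\|^2$ and $\|\psi'\|^2$. Therefore
$$\|\psi'\|^2\le\sum_C\|\Pi_C\psi_C\|^2+\Gamma^2\sqrt\tau\le\sum_C\|\psi_C\|^2+\Gamma^2\sqrt\tau\le1+2\Gamma^2\sqrt\tau.\qquad∎$$

*Proof of Theorem 7.1.* With probability at least $0.9$, both Theorem 6.1 and the final estimation succeed. Put $F=F_k(\rho)$ and $\alpha=\Gamma^2\sqrt\tau=\epsilon/20$.

We claim that the list contains a state of fidelity at least $F-\epsilon/2$. This is immediate if $F\le\epsilon/2$. Otherwise, apply Lemmas 4.4 and 7.2 to an optimal state. Round the coefficients of $\psi'$ to the grid, obtaining $\psi''$ with $\|\psi''-\psi'\|\le\sqrt\tau\le\alpha$. Then
$$\|\psi''\|_\rho\ge\sqrt F-3\alpha>0,\qquad\|\psi''\|\le1+2\alpha.$$
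The normalized vector has $\rho$-seminorm at least $\sqrt F-5\alpha>0$. Its fidelity is therefore at least $F-10\alpha=F-\epsilon/2$, as claimed.

Every listed state has rank at most $k$, and hence fidelity at most $F$. Estimation to error $\epsilon/4$ now gives both guarantees.

Since $\ell=O(\lambda)$ and $D=O(k\lambda)$, the dictionary has size $2^{O(k^2\lambda^2)}$. The final list has size $2^{O(k^3\lambda^2)}$. Selection uses $O(k^3\lambda^2/\epsilon^2)=2^{O(\lambda)}$ copies. The resource bounds follow from Theorem 6.1 and Lemma 4.3. ∎

## 8 Agnostic tomography of doped states

We prove a statement about Clifford orbits and then specialize it.

**Theorem 8.1.** Let $\mathcal N$ be an explicit nonempty finite set of $m$-qubit pure states, where $m\le n$. Let $\mathcal C$ consist of all states $C(\chi\otimes|0^{n-m}\rangle)$ with $\chi\in\mathcal N$ and $C$ Clifford. Proper agnostic tomography of $\mathcal C$, with output $(C,\chi)$, is possible using
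$$n\cdot\mathrm{poly}(2^m/\epsilon)+O(\log|\mathcal N|/\epsilon^2)$$
copies, in time $n^3\,\mathrm{poly}(|\mathcal N|)\,2^{O((m+\log(1/\epsilon))^2)}$. Only $\mathrm{poly}(2^m/\epsilon)$ two-copy measurements are needed.

**Corollary 8.2.** Proper agnostic tomography of $t$-doped states is possible with $n\cdot\mathrm{poly}(2^t/\epsilon)$ copies in time $n^3 2^{O((t+\log(1/\epsilon))^2)}$. The same holds for Clifford+$T$ circuits with at most $t$ $T$ gates.

*Proof.* Moving the Clifford gates to the end writes a $t$-doped state as $Cu_t\cdots u_1|0^n\rangle$. Here $u_j$ is the $j$th single-qubit gate with $X,Z$ replaced by anticommuting signed Paulis $P_j,Q_j$.

The $X$-parts of these Paulis span at most $m=\min\{2t,n\}$ dimensions. After conjugation by a CNOT circuit, which fixes $|0^n\rangle$, they are supported on the first $m$ qubits. On the other qubits the Paulis have only $I$ and $Z$ factors. Deleting those factors changes neither the state nor the commutation relations. Thus the state is Clifford-equivalent to $\chi\otimes|0^{n-m}\rangle$, where $\chi$ uses the same non-Clifford gates.

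Form $\mathcal N$ by enumerating $t$ anticommuting pairs of signed $m$-qubit Paulis and $t$ gates from an $\epsilon/(8t)$-net of single-qubit unitaries. Its size is $2^{O(t^2+t\log(1/\epsilon))}$, and the net loses at most $\epsilon/4$ in fidelity. Apply Theorem 8.1 with accuracy $\epsilon/2$. For Clifford+$T$ circuits, replace the net by $\{I,T\}$. ∎

### 8.1 Construction of the algorithm

An *encoding* is an isometry of the form $\chi\mapsto C(\chi\otimes|0^{n-m}\rangle)$ with $C$ Clifford.

**Step 1: Find covering bases.** Run Theorem 6.1 with $\tau=2^{-m}\epsilon^2/400$, and put $D=m+r$. If $2^n\le2^D|B_L|$ for some center, then $n=O(m+\log(1/\epsilon))$. In that case, list all of $\mathcal C$ and select by Lemma 4.3. Assume from now on that this does not occur.

**Step 2: Extend affine hulls.** For each center $L$, identify its basis with $\mathbb F_2^n$ by a Clifford. Enumerate the affine hulls $U_0$ of nonempty sets of at most $D+1$ points of $B_L$.

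Extend each $U_0$ to an affine space $U'$ of dimension $D$ as follows. Given the current space $X$, take the lexicographically first $w\notin X+B_L$ and replace $X$ by $X\cup(X+w)$. Such a $w$ occurs among the first $2^D|B_L|+1$ strings. Since $X$ meets $B_L$, the set $X+B_L$ contains every direction of $X$, so the dimension increases. No new point belongs to $B_L$. Hence
$$U'\cap B_L=U_0\cap B_L. \tag{2}$$

**Step 3: Enumerate encodings and select.** For each $U'$, list the encodings whose image is supported on $U'$. Up to phase, there are $2^{O(D^2)}$ of them. To see this, move $U'$ to $\mathbb F_2^D\times\{0\}$ by an affine map. The image is then stabilized by $Z_{D+1},\dots,Z_n$. Its other stabilizers and its logical Paulis commute with these, and can be multiplied by them to act only on the first $D$ qubits. It therefore suffices to enumerate $D$-qubit Cliffords.

Apply every listed encoding to every $\chi\in\mathcal N$, and add one arbitrary member of $\mathcal C$. Select using Lemma 4.3, with error $\epsilon/4$ and failure probability $0.05$.

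### 8.2 Analysis of the algorithm

*Proof of Theorem 8.1.* Assume that Theorem 6.1 and the estimation succeed. Let $\psi=V\chi$ be optimal, where $V$ is an encoding. We may assume its fidelity $F$ exceeds $\epsilon$.

The image of $V$ has an orthonormal basis of $2^m$ stabilizer states with a common group $S$. By (1), one of them has fidelity at least $2^{-m}\epsilon$. So $S$ is heavy, and some center $L$ has $d(S,L)\le r$. The stabilizer group of the image meets $L$ in dimension at least $n-m-r$. The whole image is therefore supported, in the $L$-basis, on an affine space $U$ of dimension $D$.

By (1), a vector of norm at most one supported on at most $2^D$ points outside $B_L$ has $\rho$-seminorm at most
$$\sqrt{2^D2^{-r}\tau}=\epsilon/20. \tag{3}$$
In particular, $U$ meets $B_L$. Let $U_0$ be the affine hull of $U\cap B_L$, and let $U'$ be its extension in Step 2.

Choose an affine bijection $g$ of $\mathbb F_2^n$ that fixes $U_0$ pointwise and maps $U$ onto $U'$. It acts as a Clifford unitary. The encoding $gV$ is listed in Step 3, so $g\psi$ is a candidate.

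The vectors $\psi$ and $g\psi$ agree on $U_0$. Their remaining parts are supported on $U\setminus U_0$ and $U'\setminus U_0$, respectively. Both sets avoid $B_L$, by the definition of $U_0$ and by (2). Thus (3) gives $\|\psi-g\psi\|_\rho\le\epsilon/10$. The candidate $g\psi$ has fidelity at least $F-\epsilon/5$, and selection loses at most $\epsilon/2$.

Finally, $D=O(m+\log(1/\epsilon))$, and the list has size $|\mathcal N|2^{O(D^2)}$. Each member is a combination of $2^m$ stabilizer states. Theorem 6.1 and Lemma 4.3 give the resource bounds. ∎

## References

- [AD25] S. Arunachalam and A. Dutt. Learning stabilizer structure of quantum states. arXiv:2510.05890.
- [AD26] S. Arunachalam and A. Dutt. Tomography of quantum states with bounded extent. arXiv:2606.07425.
- [ADGG26] S. Arunachalam, A. Dutt, S. Grewal and A. Gupte. Marton's conjecture in polynomial time. arXiv:2609.20771.
- [AG04] S. Aaronson and D. Gottesman. Improved simulation of stabilizer circuits. *Phys. Rev. A* 70, 2004.
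- [BBC+19] S. Bravyi, D. Browne, P. Calpin, E. Campbell, D. Gosset and M. Howard. Simulation of quantum circuits by low-rank stabilizer decompositions. *Quantum* 3, 2019.
- [BC25] J. Briët and D. Castro-Silva. A near-optimal quadratic Goldreich–Levin algorithm. arXiv:2505.13134.
- [BEG+26] L. Bittel, J. Eisert, W. Gong, A. A. Mele and L. Schatzki. Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements. arXiv:2610.02031.
- [BG16] S. Bravyi and D. Gosset. Improved classical simulation of quantum circuits dominated by Clifford gates. *Phys. Rev. Lett.* 116, 2016.
- [CGYZ24] S. Chen, W. Gong, Q. Ye and Z. Zhang. Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation. arXiv:2408.06967.
- [DJJ+26] A. Dutt, D. Jacobs, J. Jeang, S. Mehraban and V. Podolskii. Learning Clifford-structured quantum unitaries and Hamiltonians. arXiv:2608.09912.
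- [Dut26] A. Dutt. A note on tomography of states with low stabilizer rank. arXiv:2610.03658.
- [GIKL24] S. Grewal, V. Iyer, W. Kretschmer and D. Liang. Improved stabilizer estimation via Bell difference sampling. *STOC*, 2024.
- [GMC14] H. García, I. Markov and A. Cross. On the geometry of stabilizer states. *Quantum Inf. Comput.* 14, 2014.
- [HKP20] H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16, 2020.
- [KS25] A. R. Kalra and P. Sinha. Stabilizer ranks, Barnes Wall lattices and magic monotones. arXiv:2503.04101.
- [Mon17] A. Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012.
- [QXFL26] W. Qi, B. Xu, S. Feng and L. Li. Agnostic learning of qudit stabilizer states. arXiv:2607.15559.
- [TS26] L. Tang and T. Steckmann. Learning noise-robust stabilizer structure via Bell sampling. arXiv:2610.03307.

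## A Deferred proofs

### A.1 Proof of Lemma 4.4

The argument uses the Barnes–Wall lattice, following [KS25].

Every stabilizer state has a choice of phase for which its nonzero amplitudes have the form $i^j(1+i)^{-d}$. Call such a state *standard*, and let $\Lambda_n$ be the $\mathbb Z[i]$-span of the standard $n$-qubit states. We show by induction that every nonzero vector in $\Lambda_n$ has norm at least one. This is clear for $\Lambda_0=\mathbb Z[i]$.

Write a standard state as $|0\rangle\phi_0+|1\rangle\phi_1$. Considering a $Z$ or $X$ measurement of the first qubit shows that each of
$$(1+i)\phi_0,\qquad(1+i)\phi_1,\qquad\phi_0+\phi_1$$
equals $a$ times a standard state, where $a\in\mathbb Z[i,1/2]$ and $|a|^2\in\{0,1,2\}$. Factoring out powers of $1+i$ shows that such an $a$ lies in $\mathbb Z[i]$.

By linearity, if $v=|0\rangle v_0+|1\rangle v_1\in\Lambda_n$, then $(1+i)v_0$, $(1+i)v_1$ and $v_0+v_1$ lie in $\Lambda_{n-1}$. If both $v_0$ and $v_1$ are nonzero, then $\|v\|^2\ge1/2+1/2$. If exactly one is nonzero, then $\|v\|=\|v_0+v_1\|\ge1$. This completes the induction.

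Now take a shortest decomposition $\psi=\sum_{i\le k'}a_i\phi_i$ into standard states, with $k'\le k$. Its terms are linearly independent. Let $Q$ be their Gram matrix. Their $\mathbb Z[i]$-span is a lattice of real dimension $2k'$, covolume $\det Q$ and minimum distance at least one. Packing balls of radius $1/2$ gives
$$\det Q\ge\frac{(\pi/4)^{k'}}{k'!}.$$
Since $\mathrm{tr}\,Q=k'$, the arithmetic–geometric mean inequality bounds the product of any $k'-1$ eigenvalues by $e$. Hence $\lambda_{\min}(Q)\ge\det Q/e$. Using $a^\dagger Qa=1$, we conclude that
$$\Bigl(\sum_i|a_i|\Bigr)^2\le\frac{k'}{\lambda_{\min}(Q)}\le e\,k'\,k'!\,(4/\pi)^{k'}\le(2k)^{2k}.\qquad∎$$
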